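\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,algorithm,algorithmic}
\usepackage[width=150mm,height=220mm,centering]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\fb}{\mathfrak b}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Size-Independent Stability of Two-Window STFT Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
STFT magnitudes determine phases locally, and noise accumulates when the local phases are joined. We determine when this accumulation can be prevented for the two-window measurements of Chen, Lu, Sun and Zhao. The signal is white noise, the window is smooth on its support, and the magnitudes carry Gaussian noise of level $\sigma$. If the window jumps at the ends of its support, then the signal can be recovered on a time-frequency region of any size, up to one global phase, with relative mean squared error at most $C_\varepsilon\sigma^{2-\varepsilon}$. The exponent $2$ is optimal. If the window is continuous, then for every $\sigma>0$ no estimator is better than the zero estimator in the limit of large regions. This obstruction holds for any finite family of windows with finite time-frequency variance. In particular, size-independent stability holds for the rectangular and Hamming windows and fails for the Hann window.
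\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval asks for a signal when only the moduli of linear measurements are known. In ptychography and audio processing these measurements come from the short-time Fourier transform (STFT)
\[
\mathcal V_\phi f(t,\omega):=\int_{\mathbb R}f(x)\overline{\phi(x-t)}e^{-2\pi i\omega x}\,dx,
\]
and one seeks $f$, up to a factor in $\mathbb T=\{z\in\mathbb C:|z|=1\}$, from noisy samples of $|\mathcal V_\phi f|$; see \cite{GKR}.

Much is known about uniqueness. Grohs and Liehr \cite{GL} showed that one window and a lattice never suffice for all of $L^2(\mathbb R)$. Grohs, Liehr and Rathmair \cite{GLR} obtained uniqueness with four windows, and Sun and Zhou \cite{SZ} lowered the required density. Using conjugate phase retrieval, as studied by Lai, Littmann and Weber \cite{LLW}, Chen, Lu, Sun and Zhao \cite{CLSZ1} proved that nonseparable signals are determined by two compactly supported windows, $\phi$ and
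\[
\psi(x)=\phi(x)(e^{2\pi ibx}-1).
\]

Stability is harder. It is never uniform in infinite dimensions \cite{CCD,AG}. For the Gaussian window, Grohs and Rathmair \cite{GR} bounded the stability constant of a signal in terms of the Cheeger constant of its spectrogram. Bertolini, de Dios Pont, Pineau, Ramos and Taylor \cite{BDPRT} recently proved $L^2$-stability at finite Hermite expansions, with a constant depending on the signal. For short discrete windows, the guarantees of Iwen, Preskitt, Saab and Viswanathan \cite{IPSV} deteriorate with the length of the signal, and this is unavoidable in the worst case \cite{IMP}.

Chen, Lu, Sun and Zhao \cite{CLSZ2} turned their uniqueness theorem into algorithms with two and three windows. Their stability theorem concerns one time slice and a block of $N$ frequencies. It involves a transversality constant which is at most $1/N$, so the bound grows with the block. They also point out that one wrong decision in the recursion can spoil a large part of the output. This leaves a basic question. For a typical signal and a fixed noise level, can any method keep the error small as the reconstructed region grows?

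In this paper, we show that the answer is decided by the value of $\phi$ at the ends of its support $[-B,B]$. We take complex white noise as the signal and add independent Gaussian noise of level $\sigma$ to each magnitude. Let $\mathcal E(L,\sigma)\in[0,1]$ be the least relative mean squared error with which an $L\times L$ array of STFT coefficients can be estimated up to one global phase. The zero estimator has error $1$. Our main result, Theorem~\ref{thm:main}, gives for every $\varepsilon>0$
\begin{equation}\label{eq:i1}
\sup_{L}\mathcal E(L,\sigma)\le C_\varepsilon\sigma^{2-\varepsilon}\qquad\text{if }\phi(B)\ne0 .
\end{equation}
The exponent $2$ cannot be increased, and no third window or transversality condition is needed. In contrast, Theorems~\ref{thm:neg} and \ref{thm:log} give, for large $L$ and an absolute constant $A_0$,
\begin{equation}\label{eq:i2}
c_0\min\{1,\sigma^2\log L\}\le\mathcal E(L,\sigma)\le C_\varepsilon\sigma^{2-\varepsilon}(\log L)^{A_0}\qquad\text{if }\phi(B)=0 .
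\end{equation}
In this case $\mathcal E(L,\sigma)\to1$ as $L\to\infty$ for every $\sigma>0$, and neither a denser lattice nor further smooth windows can prevent it. Thus the rectangular window, which gives the single-window counterexample in \cite{CLSZ2}, has a stability property that no Schwartz window has.

The closest earlier results concern the synchronization of phases on a grid from independent noisy differences. Abbe, Massouli\'e, Montanari, Sly and Srivastava \cite{AMMSS} proved that this is possible at low noise in dimension at least three and impossible in dimension two, in analogy with the Mermin--Wagner theorem \cite{MW}. Our lower bound adapts the entropy proof of that theorem \cite{FP} to the time-frequency plane. Multiscale merging was used for signs in \cite{AMMSS} and, after a local estimation step, by El Alaoui \cite{EA}. It is also known that long-range interactions can restore order in planar spin systems \cite{KP}, and that sharp edges improve the conditioning of Fourier phase retrieval \cite{BEGM}.

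In our problem the long-range information comes from the jump. It makes the coefficients in one time slice correlated like the Hilbert kernel, and the commutator of this kernel with a phase error controls the oscillation of that error. The main difficulty is that the same data must be used on all scales, so the errors are not independent.

Section~2 contains the setting and the lower bounds. In Section~3 we construct estimators that work for every admissible window. In Section~4 we use the jump to prove \eqref{eq:i1}.

\section{Preliminaries and Smooth-Window Obstruction}

\subsection{Basic results}
Let $W$ be a two-sided standard complex Brownian motion. The signal is $f=W'$, so that $\langle f,g\rangle=\int\overline g\,dW$ for $g\in L^2(\mathbb R)$. We assume that $\phi$ vanishes outside $[-B,B]$, that its restriction to $[-B,B]$ is $C^\infty$, and that
\begin{equation}\label{eq:ass}
\begin{gathered}
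\|\phi\|_{L^2}=1,\qquad\overline{\phi(-x)}=\phi(x),\qquad\phi\ne0\ \text{on }(-B,B),\\
0<a<2B,\qquad0<b<1/(2B),\qquad0<\fb<1/(4B).
\end{gathered}
\end{equation}
After normalization, this covers the experiments in \cite{CLSZ2}. Write $\pi(t,\omega)g(x)=e^{2\pi i\omega(x-t)}g(x-t)$. For a site $\nu=(m,n)\in\mathbb Z^2$, put $z_\nu=(ma,n\fb)$ and
\[
h_m(\omega)=\int_{-B}^B\overline{\phi(x)}e^{-2\pi i\omega x}\,dW(x+ma),\qquad Z_\nu=h_m(n\fb)=\langle f,\pi(z_\nu)\phi\rangle .
\]
Then $Z_\nu$ is $\mathcal V_\phi f(z_\nu)$ times a known unimodular factor, and $|\mathcal V_\psi f(ma,\omega)|=|h_m(\omega+b)-h_m(\omega)|$. The data are
\begin{equation}\label{eq:data}
Y^0_\nu=|\mathcal V_\phi f(z_\nu)|+\sigma\xi^0_\nu,\qquad Y^1_\nu=|\mathcal V_\psi f(z_\nu)|+\sigma\xi^1_\nu,\qquad\nu\in\mathbb Z^2,
\end{equation}
where the $\xi^k_\nu$ are independent standard real Gaussians, independent of $W$. The model is invariant under translations of $\mathbb Z^2$, up to known unimodular factors in $Z$.

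We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the norm of an operator or of an $L^2$-function, $\|\cdot\|_p$ for the $L^p$-norm of a random variable, and $\avg$ for an arithmetic mean. Put $\dist(z,w)=\min_{\alpha\in\mathbb T}|\alpha z-w|$.

\begin{definition}
Let $\Omega_L=\{0,\dots,L-1\}^2$. We define
\[
\mathcal E(L,\sigma)=\inf_{\widehat Z}\,L^{-2}\,\E\dist\bigl(\widehat Z,(Z_\nu)_{\nu\in\Omega_L}\bigr)^2,
\]
where $\widehat Z$ runs over all measurable functions of the whole data with values in $\mathbb C^{\Omega_L}$.
\end{definition}

We use the following classical facts.

\begin{proposition}\label{prop:tools}
\begin{enumerate}
\item[(i)] (Oversampling.) If $2\beta s<1$, there is a Schwartz function $\chi$ such that $G(x)=\sum_nG(x_0+ns)\chi(x-x_0-ns)$ for all real $x,x_0$ whenever $G$ is the Fourier transform of a distribution supported in $[-\beta,\beta]$.
\item[(ii)] (Remez; see \cite{BE}.) If $p$ is a polynomial of degree at most $k$ and $E$ is a subset of an interval $J$ with $|E|\ge|J|/2$, then $\sup_J|p|\le8^k\sup_E|p|$.
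\item[(iii)] (Marcinkiewicz--Zygmund and Rosenthal \cite{Ros}.) Let $p\ge2$ and let the $X_c$ be independent. If they are centered and take values in a Hilbert space, then $\|\sum X_c\|_p\le C_p(\sum\|X_c\|_p^2)^{1/2}$. If they are nonnegative, then $\|\sum X_c\|_p\le C_p\sum\E X_c+C_p(\sum\|X_c\|_p^p)^{1/p}$.
\end{enumerate}
\end{proposition}

Part (iii) remains true for a union of boundedly many independent families. Put $\sgn z=z/|z|$ and $\sgn0=1$. For $\ell,\ell_j\in\mathbb T$ we have
\begin{gather}
|\ell-1|\le2|z-1|\quad\text{if }z=|z|\ell,\label{eq:sgn}\\
\Bigl|\prod\ell_j-1-\sum(\ell_j-1)\Bigr|\le\Bigl(\sum|\ell_j-1|\Bigr)^2.\label{eq:prod}
\end{gather}

\subsection{An Obstruction for Windows of Finite Variance}
The next theorem allows general windows and sampling sets. If $\phi(B)=0$, then $\phi$ and $\psi$ are Lipschitz on $\mathbb R$, so it applies to \eqref{eq:data}. It then also applies to the three-window data of \cite{CLSZ2}.

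\begin{theorem}\label{thm:neg}
Let $g_1,\dots,g_J\in H^1(\mathbb R)$ satisfy $xg_k\in L^2(\mathbb R)$, and let $\Lambda\subset\mathbb R^2$ have boundedly many points in each unit square. Define $\mathcal E$ with the data $|\mathcal V_{g_k}f(\lambda)|+\sigma\xi^k_\lambda$, $\lambda\in\Lambda$, $1\le k\le J$. Then there are $c_0,L_0>0$ such that for every $\sigma>0$,
\[
\mathcal E(L,\sigma)\ge c_0\min\{1,\sigma^2\log L\}\quad(L\ge L_0),\qquad\lim_{L\to\infty}\mathcal E(L,\sigma)=1 .
\]
\end{theorem}

\begin{proof}
(i) Fix sites $\nu,\mu$ with $D=|z_\nu-z_\mu|$ large. Let $\theta(z)$ be the continuous function that equals $1$ for $|z-z_\nu|\le\sqrt D$, equals $0$ for $|z-z_\nu|\ge D/2$, and is affine in $\log|z-z_\nu|$ in between. On this annulus $|\nabla\theta|\le C/(|z-z_\nu|\log D)$. Integration along segments gives
\begin{equation}\label{eq:dir}
\sum_{\lambda\in\Lambda}|\theta(\lambda+z)-\theta(\lambda)|^2\le C|z|^2/\log D,\qquad z\in\mathbb R^2 .
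\end{equation}
Let $V$ be the STFT with the normalized Gaussian window, which is an isometry, and let $\mathcal T=V^*\theta V$. This operator is self-adjoint and $\mathcal T-s=V^*(\theta-s)V$. By the spectral theorem,
\begin{equation}\label{eq:twist}
\bigl\|(e^{-it\mathcal T}-e^{-it\theta(\lambda)})\pi(\lambda)g\bigr\|^2\le t^2\int|\theta(\lambda+z)-\theta(\lambda)|^2|Vg(z)|^2dz .
\end{equation}

Define a white noise $f_t$ by $\langle f_t,g\rangle=\langle f,e^{-it\mathcal T}g\rangle$, and let $Z^t$ be its coefficients. Let $\mathbb P_t$ be the joint law of $f$ and the data generated by $f_t$. Given $f$, the data under $\mathbb P_t$ and $\mathbb P_0$ are Gaussian with the same covariance. The relative entropy of these laws is therefore
\[
\frac1{2\sigma^2}\sum_{k,\lambda}\E\bigl(|\mathcal V_{g_k}f_t(\lambda)|-|\mathcal V_{g_k}f(\lambda)|\bigr)^2 .
\]
The hypothesis gives $\int|z|^2|Vg_k|^2<\infty$. Hence \eqref{eq:dir}, \eqref{eq:twist} and Pinsker's inequality yield, for $t>0$,
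\begin{equation}\label{eq:tv}
\|\mathbb P_t-\mathbb P_0\|_{\rm TV}\le\frac{Ct}{\sigma\sqrt{\log D}} .
\end{equation}
Applying \eqref{eq:twist} to $\phi$, we also obtain
\begin{equation}\label{eq:rot}
\|Z_\nu^t-e^{it}Z_\nu\|_2+\|Z^t_\mu-Z_\mu\|_2\le t\,o(1),\qquad D\to\infty .
\end{equation}

(ii) Let $\varpi$ be the radial projection of $\mathbb C$ onto the closed unit disc. Put $G=\varpi(Z_\nu)\overline{\varpi(Z_\mu)}$, and define $G_t$ and $\widehat G$ in the same way from $Z^t$ and from an estimator $\widehat Z$. Take $t=\min\{1,c_1\sigma\sqrt{\log D}\}$, with $c_1$ so small that \eqref{eq:tv} is at most $0.2$. We have $|G|\ge0.04$ with probability at least $0.92$. So by \eqref{eq:rot}, $|G_t-G|\ge t/100$ with probability at least $0.8$ when $D$ is large. The law of $\widehat G-G_t$ under $\mathbb P_t$ is the law of $\widehat G-G$ under $\mathbb P_0$. It follows that
\[
2\,\mathbb P_0\bigl(|\widehat G-G|\ge t/200\bigr)+0.2\ge0.8 .
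\]
For every $\alpha\in\mathbb T$ we have $|\widehat G-G|\le|\alpha\widehat Z_\nu-Z_\nu|+|\alpha\widehat Z_\mu-Z_\mu|$. Averaging over the pairs in $\Omega_L$ with $D\ge\sqrt L$ proves the first assertion.

(iii) Let $\Sigma_{\nu\mu}$ be the conditional expectation of $Z_\nu\overline{Z_\mu}$ given the data, regarded as a function of the data. Then
\[
\E|\Sigma_{\nu\mu}|^2=\E_0\bigl[Z_\nu\overline{Z_\mu}\,\overline{\Sigma_{\nu\mu}}\bigr]=\E_t\bigl[Z^t_\nu\overline{Z^t_\mu}\,\overline{\Sigma_{\nu\mu}}\bigr].
\]
Take $t=\pi$. All factors have bounded moments of every order under both laws. By \eqref{eq:rot} and \eqref{eq:tv}, the last expectation equals $-\E|\Sigma_{\nu\mu}|^2+o(1)$. Thus $\E|\Sigma_{\nu\mu}|^2\to0$ as $D\to\infty$.

Let $\Sigma$ be the matrix of these entries on $\Omega_L$. Given the data, the mean of $2|\langle\widehat Z,Z\rangle|-|\widehat Z|^2$ is at most $2|\widehat Z|\|\Sigma\|^{1/2}-|\widehat Z|^2\le\|\Sigma\|$. Therefore
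\[
1-\mathcal E(L,\sigma)\le L^{-2}\E\|\Sigma\|\le\bigl(\avg_{\nu,\mu\in\Omega_L}\E|\Sigma_{\nu\mu}|^2\bigr)^{1/2}\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:opt}
For every $\phi$ satisfying \eqref{eq:ass}, the data \eqref{eq:data} give $\mathcal E(L,\sigma)\ge c_0\min\{1,\sigma^2\}$ for large $L$. Indeed, let $\mathcal T$ be the orthogonal projection onto $\pi(z_\nu)\phi$. Bessel's inequality gives \eqref{eq:tv} with right side $Ct/\sigma$. The left side of \eqref{eq:rot} vanishes when the two atoms have disjoint supports. Now repeat step (ii).
\end{remark}

\section{Two-Window Reconstruction Algorithms}

From now on the data are \eqref{eq:data}. Fix $0<\varepsilon<1$, and let $M$ be an integer with
\begin{equation}\label{eq:M}
\sigma^{-\varepsilon}\le M\le\sigma^{-1/A_1},
\end{equation}
where $A_1$ is a sufficiently large absolute constant. Constants $C$ may depend on $\phi,a,b,\fb$ and $\varepsilon$. They do not depend on $\sigma$, on $M$, or on the size of any block. We take $\sigma$ small in terms of these parameters, so that $M$ exceeds any given such constant. By \eqref{eq:M}, a quantity which is $O(M^{-r})$ for every $r$ is then at most $\sigma^{20}$.

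\subsection{Reconstruction on One Block}
The proof of the next result is a quantitative form of the square-root method in \cite{CLSZ2}, including its choice of an offset and its comparison of adjacent slices.

\begin{proposition}\label{prop:local}
There is an absolute constant $A\ge1$ with the following property. From the data at the sites $0\le m\le M$, $-M\le n<2M$, one can form an estimator $\widehat Z$ of $Z=(Z_\nu)_{\nu\in\{0,\dots,M\}^2}$ such that $\|\dist(\widehat Z,Z)\|_8\le M^A\sigma$.
\end{proposition}

\begin{proof}
Draw $(W^\circ,\xi^\circ)$ from the conditional law of $(W,\xi)$ given these data. It has the same law as $(W,\xi)$ and produces the same data. It suffices to prove the bound for $\widehat Z=Z^\circ$, since the auxiliary randomness can then be fixed by Fubini's theorem.

(i) We first define a good event. Write $h_m(\omega+b)\overline{h_m(\omega)}=R_m(\omega)+iI_m(\omega)$ and $J_s=[-s\fb M,(1+s)\fb M]$. Let $k$ be a large integer depending on $\varepsilon$. Choose nonzero $\chi_1,\dots,\chi_k\in C_c^\infty$ with disjoint supports in $(0,a)\cap(a-B,B)$. Since $\phi$ has no zeros in $(-B,B)$, there are Schwartz functions $k_l^\pm$ such that
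\[
X_{m,l}:=\int\chi_l(x)\,dW(x+ma)=\int k_l^-h_m=\int k_l^+h_{m+1}.
\]
Put $X_{m,l}^-=\int k_l^-\overline{h_m}$ and $X^+_{m,l}=\int k_l^+\overline{h_{m+1}}$. Their conjugates are Wiener integrals over the reflections of $\operatorname{supp}\chi_l$ in $0$ and in $a$. So for fixed $m$ these $3k$ variables are independent nondegenerate Gaussians. Consider the following conditions for all $m$ in question.
\begin{enumerate}
\item[(a)] $|h_m(z)|,|h_m^\circ(z)|\le M+|z|$ for $|\operatorname{Im}z|\le50b$, and $|\xi_\nu^r|,|\xi_\nu^{\circ r}|\le M$ for $r=0,1$ at the sites used.
\item[(b)] For some $\beta_m$, $|I_m|\ge M^{-2}$ on $(\beta_m+b\mathbb Z)\cap J_1$.
\item[(c)] For some $l$, any two of $0,|X_{m,l}|,|X^-_{m,l}|,|X^+_{m,l}|$ differ by at least $M^{-1}$.
\end{enumerate}
The supremum of $|h_m|$ over a piece of the strip of unit length has Gaussian tails, uniformly in its position. Hence (a) fails with probability $O(e^{-M})$. By independence, (c) fails with probability $O(M^{1-k})$.

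For (b), try the offsets $lb/k$, $0\le l<k$. If all of them fail, then $|I_m(\omega_l)|<M^{-2}$ for one of $O(M^k)$ choices of points $\omega_l\in lb/k+b\mathbb Z$. The values of $h_m$ at any $2k$ distinct points of $(b/k)\mathbb Z$ have a covariance matrix which is bounded below by a constant depending on $k$. Indeed, by the Riemann--Lebesgue lemma, every sequence of such matrices has a subsequence that converges to a block diagonal matrix with positive definite blocks. The joint density of the $h_m(\omega_l)$ and $h_m(\omega_l+b)$ is thus at most a constant times a fixed product of circular Gaussian densities. For two independent circular Gaussians, $\mathbb P(|\operatorname{Im}z_1\overline{z_2}|<t)\le Ct$. So each choice has probability $O(M^{-2k})$, and (b) fails with probability $O(M^{1-k})$.

For large $k$, all three conditions hold outside an event of probability $\sigma^{20}$. That event contributes at most $CM\sigma^{20/16}$ to the $L^8$-norm. We now assume (a)--(c). We call a quantity \emph{small} if it is at most $M^{A'}\sigma$ for an absolute constant $A'$.

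(ii) Fix $m$ and omit it. Since $4B\fb<1$, Proposition~\ref{prop:tools}(i) and (a) show that $|h|^2-|h^\circ|^2$ is small on $J_{1/2}$. The same holds with $h(\cdot+b)-h$ in place of $h$. We have
\[
2R=|h(\cdot+b)|^2+|h|^2-|h(\cdot+b)-h|^2,\qquad I^2=|h(\cdot+b)|^2|h|^2-R^2 .
\]
So with $G_\pm=I\pm I^\circ$, both $|R-R^\circ|$ and $|G_+G_-|$ are at most a small number $\eta$ on $J_{1/3}$.

Let $x_j=\beta_m+jb$. On each interval $[x_j,x_{j+1}]\subset J_{1/3}$, one of $|G_\pm|$ is at most $\eta^{1/2}$ on a set of half the length. This factor extends holomorphically to $|z-x_j|\le50b$, with bound $CM^2$. Apply the Remez inequality to its Taylor polynomial of degree $d$. On the whole interval the factor is then at most $C8^d(\eta^{1/2}+M^250^{-d})$. Choosing $50^{-d}$ comparable to $\eta^{1/2}$, we get the bound $CM^2\eta^{1/5}$, which is less than $M^{-2}$ by \eqref{eq:M}.

By (b), $|G_++G_-|\ge2M^{-2}$ at each $x_j$. Hence the same factor is selected on all the intervals, and the other factor is at least $M^{-2}$ in modulus at each $x_j$. The selected factor is therefore small at each $x_j$. Replacing $h^\circ$ by its conjugate if necessary, we may assume that it is $G_-$.

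By (a) and (b), $|h(x_j)|\ge M^{-4}$. For $q_j=h^\circ(x_j)/h(x_j)$, both $|q_j|^2-1$ and $q_{j+1}\overline{q_j}-1$ are small. Summing over $O(M)$ steps, we find $\lambda\in\mathbb T$ such that every $q_j-\lambda$ is small. Since $2Bb<1$, we can interpolate again. We conclude that for some $\lambda_m\in\mathbb T$, either $h^\circ_m-\lambda_mh_m$ or $h_m^\circ-\lambda_m\overline{h_m}$ is small on $J_{1/4}$.

(iii) Take $l$ from (c). Up to a small error, $X^\circ_{m,l}$ equals $\lambda_mX_{m,l}$ or $\lambda_mX^-_{m,l}$, according to the alternative in slice $m$. It also equals $\lambda_{m+1}X_{m,l}$ or $\lambda_{m+1}X^+_{m,l}$, according to the alternative in slice $m+1$. Comparing moduli, we see that the first alternative holds in both slices. Then $\lambda_{m+1}-\lambda_m$ is small. Summing over $m$ shows that $|Z^\circ-\lambda_0Z|$ is small.
\end{proof}

\subsection{Sums over Frequency Blocks}
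For the analysis only, let $\widetilde Z_\nu=Z_\nu+\sigma\zeta_\nu$, where the $\zeta_\nu$ are further independent standard complex Gaussians. For $S\subset\mathbb Z^2$, let $\mathcal F(S)$ be the $\sigma$-field generated by $Y^0_\nu,Y^1_\nu,\widetilde Z_\nu$, $\nu\in S$. Sets whose time indices are at least $2B/a$ apart give independent $\sigma$-fields. Sets which are far apart in frequency do not. The next lemma replaces independence in that direction.

\begin{lemma}\label{lem:dec}
Put $K=M^{\varepsilon/100}$, and let $p\in\{2,4,8\}$ and $F\ge1$. Let $\Phi_j$ be finitely many centered random vectors in a Euclidean space. Suppose that $\Phi_j$ is $\mathcal F(S_j)$-measurable for a finite set $S_j\subset\mathbb Z\times[(j-3)F,(j+3)F]$. Then
\[
\Bigl\|\sum_j\Phi_j\Bigr\|_p\le K\Bigl(\sum_j\|\Phi_j\|_p^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:M}, it is enough to obtain the constant $C_r\sigma^{-1/r}$ for each integer $r\ge2$.

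(i) Let $u_j$ be a linear combination of the atoms $\pi(z_\nu)\phi$ and $\pi(z_\nu)\psi$, $\nu\in S_j$, with coefficient vector $d_j$. We claim that
\begin{equation}\label{eq:riesz}
\Bigl\|\sum u_j\Bigr\|^2\le C_r\sigma^{-2/r}\sum\bigl(\|u_j\|^2+\sigma^2|d_j|^2\bigr).
\end{equation}
The points of $a\mathbb Z\pm B$ cut $\mathbb R$ into intervals $J$ of at most two lengths. The function $v_j=e^{-2\pi ijF\fb x}u_j$ is smooth on each $J$. Boundedly many slices meet each $J$, and each slice meets boundedly many $J$. So Leibniz's rule and Bessel's inequality give
\[
\sum_J\|v_j^{(r)}\|_{L^2(J)}^2\le C_rF^{2r}|d_j|^2 .
\]
On $J$ we have $\|v'\|\le C_r(s\|v\|+s^{1-r}\|v^{(r)}\|)$ for all $s\ge1$ \cite[Theorem 5.2]{AF}. With $s=F\sigma^{-1/r}$, this gives
\[
F^{-2}\sum_J\|v_j'\|^2_{L^2(J)}\le C_r\sigma^{-2/r}\bigl(\|u_j\|^2+\sigma^2|d_j|^2\bigr).
\]
Extend each $v_j|_J$ to $\mathbb R$ by reflection and a fixed cutoff. The sum $\sum_j(1+|\omega/F-j\fb|^2)^{-1}$ is bounded in $\omega$. Hence Plancherel's theorem and the Cauchy--Schwarz inequality yield
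\[
\Bigl\|\sum u_j\Bigr\|_{L^2(J)}^2\le C\sum\bigl(\|v_j\|_{L^2(J)}^2+F^{-2}\|v_j'\|_{L^2(J)}^2\bigr).
\]
Summing over $J$ proves \eqref{eq:riesz}.

(ii) By truncation we may assume that the $\Phi_j$ are bounded. Put $G_j=\E[\Phi_j|W]$. Given $W$, the centered vectors $\Phi_j-G_j$ form seven independent families. Proposition~\ref{prop:tools}(iii) and Minkowski's inequality give the required bound for their sum.

Let $\mathbf x$ be the standard Gaussian vector obtained by projecting $f$ onto the span of all the atoms involved. Then $G_j$ is a Lipschitz function of $\mathbf x$. Almost everywhere, the gradient of its $l$-th real component is a combination of the atoms at $S_j$, whose coefficient vector $d_j^l$ is given by the chain rule. Differentiation of a Gaussian convolution inserts a noise variable divided by $\sigma$, and the modulus is $1$-Lipschitz. So Bessel's inequality in the noise variables gives
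\[
\sigma^2\sum_l|d_j^l|^2\le C\,\E\bigl[|\Phi_j|^2\,\big|\,\mathbf x\bigr].
\]

Write $\mathbf x=\mathbf x_1$ for a Brownian motion $\mathbf x_t$. By It\^o's formula, $G_j$ is the final value of the martingale $\int\E[\nabla G_j|\mathbf x_t]\,d\mathbf x_t$. Denote its total quadratic variation by $[G_j]$. Apply \eqref{eq:riesz} with the coefficients $\E[d_j^l|\mathbf x_t]$, sum over $l$, and integrate in $t$. We obtain
\[
\Bigl[\sum G_j\Bigr]\le C_r\sigma^{-2/r}\sum_j\Bigl([G_j]+\int_0^1\E\bigl[|\Phi_j|^2\,\big|\,\mathbf x_t\bigr]dt\Bigr).
\]
Take $L^{p/2}$-norms. By the Burkholder--Davis--Gundy inequalities, $\|[G]\|_{p/2}$ and $\|G\|_p^2$ are comparable, with constants independent of the dimension \cite{MR}. The lemma follows.
\end{proof}

\subsection{The Square Merging Method}
Partition $\mathbb Z^2$ into blocks $Q_x=(cT,jF)+\{0,\dots,T-1\}\times\{0,\dots,F-1\}$, where $T,F\ge M$. We call $c$ the column and $j$ the row of $x=(c,j)$. Let $3Q_x$ be the union of $Q_x$ and its eight neighbours.

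A variable attached to $x$ is \emph{local} if it is $\mathcal F(3Q_x)$-measurable. A variable attached to adjacent blocks $x,y$ is local if it is $\mathcal F(3Q_x\cup3Q_y)$-measurable. Sums of local variables over columns are controlled by Proposition~\ref{prop:tools}(iii), and sums over rows by Lemma~\ref{lem:dec}. A variable is \emph{odd} if it changes sign under $(W,\zeta)\mapsto(-W,-\zeta)$. Odd variables are centered. Hats always denote functions of the data.

\begin{definition}
A block estimate consists of local vectors $\widehat Z_x\in\mathbb C^{Q_x}$, local odd phases $\alpha_x\in\mathbb T$, and local links $\widehat\ell(x,y)=\overline{\widehat\ell(y,x)}\in\mathbb T$ between adjacent blocks, such that
\[
\ell(x,y):=\widehat\ell(x,y)\,\alpha_x\overline{\alpha_y}
\]
has a real nonnegative mean.
\end{definition}

The phases $\alpha_x$ are not observed. The aim is to have $\alpha_x\widehat Z_x\approx Z$ on $Q_x$ and $\ell\approx1$. The condition on the mean is achieved by multiplying $\widehat\ell$ by the constant $\overline{\sgn\E\ell}$. We call this \emph{calibration}. It does not increase $\|\ell-1\|_2$, and by \eqref{eq:sgn} it at most triples $\|\ell-1\|_4$. For $x,y$ in the same row or column, $\widehat\ell(x,y)$ and $\ell(x,y)$ denote the products along the segment from $x$ to $y$.

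\subsubsection*{The initial estimate.}
Take $T=F=M$, and apply Proposition~\ref{prop:local} to each block enlarged by one row and one column of sites. Let $\alpha_x$ minimize $|\alpha\widehat Z_x-\widetilde Z|$ on the enlarged block. If the minimizer is not unique, use the phase of $\widetilde Z$ at the first site. Adjacent enlarged blocks share $M+1$ sites. Let $\widehat\ell(x,y)$ be $\sgn\langle\widehat Z_x,\widehat Z_y\rangle$, computed on these sites and calibrated.

Five consecutive coefficients in either direction form a nondegenerate Gaussian vector in $\mathbb C^5$, so the reciprocal of its norm lies in $L^8$. By \eqref{eq:sgn} and H\"older's inequality,
\begin{equation}\label{eq:init}
\bigl\|\alpha_x\widehat Z_x-Z|_{Q_x}\bigr\|_8+\|\ell(x,y)-1\|_4\le CM^A\sigma .
\end{equation}

\subsubsection*{Merging.}
To merge, we divide the blocks into congruent rectangular groups $P$, which become the new blocks. We choose multipliers $\widehat q_x\in\mathbb T$ and replace $\widehat Z_x$ by $\widehat q_x\widehat Z_x$. If $\alpha_P'$ is the new phase, then $\alpha_x\widehat Z_x$ is multiplied by
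\[
u_x:=\alpha'_P\,\widehat q_x\,\overline{\alpha_x},\qquad x\in P .
\]
After any number of mergers, let $\alpha$ be the phase of the block containing $\nu$, and let $u^{(k)}$ be the factor applied at $\nu$ in the $k$-th merger. Treating the event $|Z_\nu|>M$ separately, we get from \eqref{eq:init}
\begin{equation}\label{eq:err}
\|\alpha\widehat Z_\nu-Z_\nu\|_2\le CM^A\sigma+M\sum_k\|u^{(k)}-1\|_2 .
\end{equation}

\begin{algorithm}
\caption{Square merging.}\label{alg:sq}
\begin{algorithmic}[1]
\STATE form groups $P$ of $M\times M$ blocks;
\STATE choose $\widehat q\in\mathbb T^P$ measurably so as to minimize $\sum|\widehat q_y-\widehat\ell(x,y)\widehat q_x|$, where the sum is over the links inside $P$;
\STATE for $\mathbf e=(1,0),(0,1)$ and $P^+=P+M\mathbf e$, set
\[
\widehat\ell'(P,P^+)=\sgn\sum_{x\in P}\widehat q_x\,\overline{\widehat q_{x+M\mathbf e}}\;\widehat\ell(x,x+M\mathbf e)
\]
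and calibrate.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:sq} we choose $\alpha_P'$ so that $\avg_Pu_x\ge0$. If this average is zero, we take the phase of the first block of $P$. The output is again a block estimate.

\begin{proposition}\label{prop:sq}
Apply Algorithm~\ref{alg:sq} at most $M^{1/8}$ times to the initial estimate. At every stage, $\|\ell-1\|_4\le M^{A+1}\sigma$ for all links and $\|u_x-1\|_4\le M^{A+3}\sigma$ for all blocks.
\end{proposition}

\begin{proof}
(i) Consider one merger, and suppose that $\eta=\sup\|\ell-1\|_4\le M^{-3}$. Put $\delta_P^2=\avg_P|u_x-1|^2=2(1-\avg_Pu_x)$. Let $S$ be the sum of $|\ell-1|$ over the links inside $P\cup P^+$.

The sum minimized in Step~2 equals $\sum|u_y-\ell(x,y)u_x|$, and the choice $\widehat q=\alpha$ makes it at most $S$. Hence $\sum|u_y-u_x|\le2S$. The Sobolev--Poincar\'e inequality on a square grid, $|u-\avg u|\le C\sum|u_y-u_x|$, gives $1-(\avg u)^2\le CS^2/M^2$. Thus
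\begin{equation}\label{eq:sp}
\delta_P\le CS/M,\qquad\|u_x-1\|_4\le C\|S\|_4\le CM^2\eta .
\end{equation}

Let $\gamma=\operatorname{Im}\ell$, which is centered by calibration. Let $(\mathcal A\gamma)(P,P^+)$ be the average over $x\in P$ of the sum of $\gamma$ along the segment from $x$ to $x+M\mathbf e$. Let $S_x$ be the sum of $|\ell-1|$ along this segment, and put $\varrho(s)=\min\{s,s^2\}$. By \eqref{eq:prod},
\[
z:=\avg_{x\in P}u_x\overline{u_{x+M\mathbf e}}\,\ell(x,x+M\mathbf e)=1+i\mathcal A\gamma+O(\Theta),
\]
where $\Theta=\delta_P^2+\delta_{P^+}^2+\avg_x\varrho(S_x)$. Before calibration the new link satisfies $z=|z|\ell'$, and $0\le1-|z|\le1-\operatorname{Re}z=O(\Theta)$. Calibration changes it by $O(\E\Theta)$. Therefore
\begin{equation}\label{eq:lin}
\ell'=1+i\mathcal A\gamma+r,\qquad\|r\|_4\le C\|\Theta\|_4,
\end{equation}
and $\operatorname{Im}r$ is local and centered.

(ii) We claim that
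\begin{equation}\label{eq:Theta}
\|\Theta\|_4\le C\bigl(M^2\eta^2+K^2M^{-1/4}\eta\bigr)\le CK^2M^{-1/4}\eta .
\end{equation}
Since $|\ell-1|\le2$, we have $\|\ell-1\|_8\le\sqrt{2\eta}$. Let $S^c$ be the part of $S$ coming from links that start in column $c$. Then $\|S^c\|_2\le CM\eta$, and Lemma~\ref{lem:dec} gives
\[
\|S^c-\E S^c\|_4\le CK\sqrt M\,\eta,\qquad\|S^c-\E S^c\|_8\le CK\sqrt{M\eta}.
\]
By Rosenthal's inequality, $\|S\|_8\le C(M^2\eta+KM^{5/8}\sqrt\eta)$. Together with \eqref{eq:sp}, this bounds $\delta_P^2$ and $\delta_{P^+}^2$ as claimed.

If $\mathbf e=(0,1)$, then $\avg_x\varrho(S_x)\le\avg_c\varrho(S^c)$. Here $\E\varrho(S^c)\le CM^2\eta^2$ and $\varrho(S^c)\le(\E S^c)^2+2|S^c-\E S^c|$. Rosenthal's inequality bounds the $L^4$-norm of the average by $C(M^2\eta^2+M^{-3/4}K\sqrt M\eta)$.

If $\mathbf e=(1,0)$, let $S_{(j)}$ be the part of $S$ coming from horizontal links in row $j$. Then $\avg_x\varrho(S_x)\le\avg_jS_{(j)}^2$. We have $\E S_{(j)}^2\le CM^2\eta^2$, and Rosenthal's inequality gives $\|S_{(j)}^2\|_4\le C(M^2\eta^2+M^{1/4}\eta)$. Lemma~\ref{lem:dec} bounds the $L^4$-norm of the average by $C(M^2\eta^2+KM^{-1/4}\eta)$. This proves \eqref{eq:Theta}.

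(iii) The $k$-fold composition $\mathcal A^k$ is the operator $\mathcal A$ with $M^k$ in place of $M$. Its weights are at most $M^{-k}$ and occupy at most $2M^k$ rows and $2M^k$ columns. So for centered local $\gamma$, Lemma~\ref{lem:dec} and Proposition~\ref{prop:tools}(iii) give $\|\mathcal A^k\gamma\|_4\le CK\sup\|\gamma\|_4$, uniformly in $k$. Let $\eta_k$ be the value of $\eta$ after $k$ mergers. Iterating \eqref{eq:lin}, we find
\[
\eta_k\le CK\eta_0+CK^3M^{-1/4}\sum_{l<k}\eta_l
\]
as long as the earlier $\eta_l$ are at most $M^{-3}$. Since $K\le M^{1/100}$, induction gives $\eta_k\le2CK\eta_0$ for $k\le M^{1/8}$. Now use \eqref{eq:init} and \eqref{eq:sp}.
\end{proof}

\begin{theorem}\label{thm:log}
Assume \eqref{eq:ass}. There is an absolute constant $A_0$ such that $\mathcal E(L,\sigma)\le C_\varepsilon\sigma^{2-\varepsilon}(\log L)^{A_0}$ for all $\varepsilon>0$, $L\ge3$ and $0<\sigma\le1$.
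\end{theorem}

\begin{proof}
We may assume that $\varepsilon<1$ and that $\sigma$ is small. Let $M=\lceil\max\{\sigma^{-\varepsilon},(\log L)^8\}\rceil$. If \eqref{eq:M} holds, then after $\lfloor M^{1/8}\rfloor$ mergers one block contains $\Omega_L$. By \eqref{eq:err} and Proposition~\ref{prop:sq}, $\mathcal E\le M^{2A+10}\sigma^2$. Otherwise $\mathcal E\le1\le M^{2A_1}\sigma^2$. Since $\varepsilon$ is arbitrary, the result follows.
\end{proof}

\section{Stability on Arbitrarily Large Regions}

Throughout this section we assume that $\phi(B)\ne0$.

\subsection{Edge Vectors}
Put $\kappa=(1+\sup|\phi|^2/\fb)^{-1/2}$. The \emph{edge vector} of an array $z\in\mathbb C^{Q_x}$ is
\[
\Bigl(\frac{\kappa}{\sqrt{TF}}\sum_{n:\,(m,n)\in Q_x}e^{2\pi in\fb B}z_{m,n}\Bigr)_m\in\mathbb C^T .
\]
Let $\widetilde w_x$ be the edge vector of $\widetilde Z$. Its entries measure the signal near the right ends of the windows, in the frequency band of the block.

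For a local odd family $w=(w_x)$ of vectors in $\mathbb C^T$, define
\[
v(w)=\sup\Bigl(\operatorname{Var}\Bigl|\sum_jy_jw_{c,j}\Bigr|^2\Bigr)^{1/2},\qquad\tau(w)=\sup\Bigl\|\sum_jy_j(w_{c,j}-\widetilde w_{c,j})\Bigr\|_2 .
\]
The suprema are over all columns $c$ and all finitely supported unit vectors $y$. By Bessel's inequality and the choice of $\kappa$, the entries of $\sum y_j\widetilde w_{c,j}$ are Gaussians of variance at most $1/T$. Their range of dependence is bounded. Consequently,
\begin{equation}\label{eq:true}
\Bigl\|\sum y_j\widetilde w_{c,j}\Bigr\|_2\le1,\qquad v(\widetilde w)\le CT^{-1/2},\qquad\|(|\widetilde w_x|-3)_+\|_4\le\sigma,
\end{equation}
where the last bound follows from Gaussian concentration and $T\ge M$.

\begin{lemma}\label{lem:pert}
Let $w,w'$ be local odd families with $\tau(w)\le1$. Suppose that $\|w_x'-w_x\|_2\le s$ and $\|w'_x-w_x\|_4^2\le s$ for all $x$. Then
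\[
\tau(w')\le\tau(w)+Ks,\qquad v(w')\le6K^2(v(w)+s).
\]
\end{lemma}

\begin{proof}
Put $U=\sum y_jw_{c,j}$ and $D=\sum y_j(w'_{c,j}-w_{c,j})$. Lemma~\ref{lem:dec} gives $\|D\|_2\le Ks$ and $\|D\|_4^2\le K^2s$. Since $\E|U|^2\le4$, we have $|U|\le2+\bigl||U|^2-\E|U|^2\bigr|^{1/2}$. Hence
\[
\bigl\||U+D|^2-|U|^2\bigr\|_2\le4Ks+2K\sqrt{s\,v(w)}+K^2s .\qedhere
\]
\end{proof}

For groups $P$ with $N'$ columns and $M$ rows, put
\[
(\mathcal Sw)_P=(N'M)^{-1/2}\bigoplus_c\sum_jw_{c,j},\qquad(c,j)\in P .
\]
Then $\mathcal S\widetilde w$ is the family $\widetilde w$ for the new blocks. The squared norm of a direct sum is a sum over columns, so
\begin{equation}\label{eq:S}
\tau(\mathcal Sw)\le\tau(w),\qquad v(\mathcal Sw)\le Cv(w)/\sqrt{N'} .
\end{equation}

We now attach estimated edge vectors to each block estimate. Let $\Pi$ be the radial projection onto the ball of radius $3$. Initially, $\widehat w_x$ is $\Pi$ applied to the edge vector of $\widehat Z_x$. In each merger we set $\widehat w'=\Pi\mathcal S(\widehat q\widehat w)$. The family $w_x=\alpha_x\widehat w_x$ is local and odd, and satisfies
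\begin{equation}\label{eq:upd}
|w_x|\le3,\qquad w'=\Pi\mathcal S(uw).
\end{equation}
We shall use the inequality
\begin{equation}\label{eq:Pi}
|\Pi z-z'|\le|z-z'|+(|z'|-3)_+ .
\end{equation}

\subsection{Phase Recovery from a Gram Matrix}
Fix $M$ consecutive rows and number them $1,\dots,M$. Let $X_c=(\langle w_{c,j},w_{c,l}\rangle)_{j,l}$ be the Gram matrix in column $c$. Define
\[
H_{jl}=\int_0^\infty\Bigl(\frac{\sin\pi s}{\pi s}\Bigr)^2e^{2\pi i(j-l)s}ds,\qquad\kappa_0=\kappa^2|\phi(B)|^2/\fb .
\]
The hypothesis $\phi(B)\ne0$ is used only to ensure that $\kappa_0>0$. We have $\|H\|\le1$, and for $j\ne l$,
\begin{equation}\label{eq:H}
H_{jl}=\frac{i}{2\pi}k(j-l),\qquad k(r)=\int_{-1}^1\frac{1-|t|}{r-t}\,dt,\qquad\frac1{k(r)}=r+O(1).
\end{equation}

\begin{lemma}\label{lem:cov}
If $F\ge M^3$ and $\tau(w)\le M^{-2}$, then $\|\E X_c-\kappa_0H\|\le1/M$.
\end{lemma}

\begin{proof}
By \eqref{eq:true}, replacing $w$ by $\widetilde w$ changes $\E X_c$ by at most $3\tau(w)$ in norm. The substitution $y=\fb(B-x)$ gives
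\[
\E\langle\widetilde w_{c,j},\widetilde w_{c,l}\rangle=\frac{\kappa^2}{\fb}\int_0^{2B\fb}|\phi(B-y/\fb)|^2\frac{\sin^2\pi Fy}{F\sin^2\pi y}\,e^{2\pi i(j-l)Fy}dy+\kappa^2\sigma^2\mathbf 1_{j=l}.
\]
Here $2B\fb<1/2$ and $|\phi(B-y/\fb)|^2(\pi y/\sin\pi y)^2=|\phi(B)|^2+O(y)$. So the first term is $\kappa_0H_{jl}+O(F^{-1}\log F)$. The total error in norm is $O(M^{-2}\log M)$.
\end{proof}

A recursion through adjacent rows would amplify errors by a power of $M$. The next lemma loses only $\log M$ to first order. We identify vectors with diagonal matrices.

\begin{lemma}\label{lem:comm}
Let $\Gamma$ be Hermitian with $\|\Gamma-\kappa_0H\|\le1/M$. There are Hermitian matrices $\Psi_1,\dots,\Psi_M$ of trace norm at most $C\log M$, and a measurable map $\widehat X\mapsto\widehat p\in\mathbb T^M$ on Hermitian matrices, with the following property. For every $\alpha\in\mathbb T^M$, the matrix $E=\alpha\widehat X\alpha^*-\Gamma$ satisfies
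\[
|\widehat p_j\alpha_1-\alpha_j|\le|\tr(\Psi_jE)|+CM^3\|E\|^2,\qquad1\le j\le M .
\]
\end{lemma}

\begin{proof}
(i) We first prove that for real $\vartheta$ with $\vartheta_1=0$,
\begin{equation}\label{eq:bmo}
\max_j|\vartheta_j|\le C\log M\,\|[\vartheta,\Gamma]\| .
\end{equation}
This is a discrete form of the commutator lower bound in \cite{CRW}, and we use Janson's idea of dividing by the kernel \cite{Jan}.

Let $J$ be an interval of $n$ indices, and let $G$ be the restriction of $[\vartheta,H]$ to $J\times J$. By \eqref{eq:H},
\[
\vartheta_j-\vartheta_l=-2\pi i\,(j-l)G_{jl}+O(|G_{jl}|).
\]
The matrix $((j-l)G_{jl})$ is a commutator of $G$ with a diagonal matrix of norm at most $n$. The remainder has Hilbert--Schmidt norm at most $C\sqrt n\|G\|$. So the matrix $(\vartheta_j-\vartheta_l)_{j,l\in J}$ has norm at most $Cn\|G\|$. Applying it to a constant vector gives
\[
\avg_J|\vartheta-\avg_J\vartheta|^2\le C\|[\vartheta,H]\|^2 .
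\]
Repeated bisection now yields $\max|\vartheta_j|\le C\log M\|[\vartheta,H]\|$. Since $\|[\vartheta,\Gamma-\kappa_0H]\|\le2M^{-1}\max|\vartheta_j|$, \eqref{eq:bmo} follows.

By \eqref{eq:bmo} and the Hahn--Banach theorem, there are Hermitian $\Psi_j$ of trace norm at most $C\log M$ such that $\tr(\Psi_j\,i[\vartheta,\Gamma])=\vartheta_j$ for all such $\vartheta$.

(ii) The entries $\Gamma_{j,j+1}$ are bounded away from zero. Choose $p\in\mathbb T^M$ recursively, with $p_1=1$, so that each entry $(p\widehat Xp^*)_{j,j+1}$ is a nonnegative multiple of $\Gamma_{j,j+1}$. By \eqref{eq:sgn}, $p_j\alpha_1\overline{\alpha_j}=e^{i\vartheta_j}$ with $\vartheta_1=0$ and $|\vartheta_j|\le CM\|E\|$. Therefore, in operator norm,
\[
p\widehat Xp^*-\Gamma=e^{i\vartheta}(\Gamma+E)e^{-i\vartheta}-\Gamma=i[\vartheta,\Gamma]+E+O(M^2\|E\|^2).
\]
The choice $\widehat p_j=p_j\exp\bigl(-i\tr(\Psi_j(p\widehat Xp^*-\Gamma))\bigr)$ has the stated property.
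\end{proof}

\subsection{The Edge Merging Method}
From now on $M=N^4$ for an integer $N$, and we keep only the horizontal links. We write $\ell_j(c,c')=\ell((c,j),(c',j))$, and likewise $\widehat\ell_j(c,c')$.

Algorithm~\ref{alg:edge} uses groups which are much taller than they are wide. Averaging over rows improves the links, and averaging over columns improves the Gram matrices. The row phases are estimated three times from independent data, so that a single failure has no effect.

\begin{algorithm}
\caption{Edge merging.}\label{alg:edge}
\begin{algorithmic}[1]
\STATE form groups $P$ of $5N$ columns and $M$ rows, numbered $0\le c<5N$ and $1\le j\le M$, and put $c_s=2sN$ for $s=0,1,2$;
\STATE with averages over $c_s\le c<c_s+N$, set $\Gamma^s=\avg_c\E X_c$ and
\[
\widehat X^s_{jl}=\avg_c\bigl\langle\widehat\ell_j(c_s,c)\widehat w_{c,j},\ \widehat\ell_l(c_s,c)\widehat w_{c,l}\bigr\rangle ;
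\]
\STATE obtain $\widehat p^s$ from $\Gamma^s$ and $\widehat X^s$ by Lemma~\ref{lem:comm}, and put $\widehat q^s_j=\widehat p^s_j\,\widehat\ell_j(c_s,0)$;
\STATE find a pair $s<t$ minimizing $\dist(\widehat q^s,\widehat q^t)$, and set $\widehat q_{c,j}=\widehat q_j^s\,\widehat\ell_j(0,c)$;
\STATE for the right neighbour $P^+$, whose first column is $5N$, set
\[
\widehat\ell'(P,P^+)=\sgn\sum_j\widehat q_{0,j}\,\overline{\widehat q_{5N,j}}\;\widehat\ell_j(0,5N)
\]
and calibrate.
\end{algorithmic}
\end{algorithm}

Here we choose $\alpha_P'$ so that $\avg_ju_{0,j}\ge0$, with the same convention as before if the average is zero.

\begin{proposition}\label{prop:edge}
Let $0<\rho\le M^{-20}$ and $F\ge M^3$. Suppose that
\[
\sup\|\ell-1\|_2\le M^{-4}\rho,\qquad v(w)\le\rho,\qquad\tau(w)\le M^{-2}.
\]
Then the output of Algorithm~\ref{alg:edge} satisfies $\|u_x-1\|_2\le M\rho$ for all $x$, and
\[
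\sup\|\ell'-1\|_2\le M^{-4}\rho/2,\qquad v(w')\le\rho/2,\qquad\tau(w')\le\tau(w)+\rho .
\]
\end{proposition}

\begin{proof}
Put $\eta=M^{-4}\rho$ and $\rho_1=N^{-1/2}\rho$. Recall that $K\le N^{1/25}$. We estimate the row phases, the links and the edge vectors in turn.

(i) Let $\lambda_j=\min\{2,\sum_{0\le c<5N}|\ell_j(c,c+1)-1|\}$ and $\Xi^2=\avg_j\lambda_j^2$. Then $|\ell_j(c,c')-1|\le\lambda_j$ for $0\le c,c'\le5N$, and $\|\lambda_j\|_2\le5N\eta$. By Lemma~\ref{lem:dec},
\begin{equation}\label{eq:Xi}
\|\Xi\|_2\le5N\eta,\qquad\|\Xi\|_4^2\le25N^2\eta^2+10KNM^{-1/2}\eta\le CM^{-4}\rho_1 .
\end{equation}

By Lemma~\ref{lem:cov}, each $\Gamma^s$ satisfies the hypothesis of Lemma~\ref{lem:comm}. Let $\alpha^s=(\alpha_{c_s,j})_j$ and $E_s=\alpha^s\widehat X^s(\alpha^s)^*-\Gamma^s$. Then
\[
(\Gamma^s+E_s)_{jl}=\avg_c\bigl\langle\ell_j(c_s,c)w_{c,j},\ \ell_l(c_s,c)w_{c,l}\bigr\rangle .
\]
Replacing the links by $1$ changes each entry by at most $18N\eta$ in $L^2$. Averaging over the $N$ columns therefore gives, for every unit vector $y$,
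\[
\|\langle E_sy,y\rangle\|_2\le CN^{-1/2}v(w)+18MN\eta\le C\rho_1 .
\]
By polarization, $\E\|E_s\|^2\le CM^2\rho_1^2$.

Let $\Delta_s=M^{-1/2}\dist(\widehat p^s,\alpha^s)$, so that $\Delta_s\le2$. Lemma~\ref{lem:comm} and the spectral decomposition of the $\Psi_j$ give $\Delta_s\le\Delta_s'+\Delta_s''$, where
\[
\|\Delta'_s\|_2\le C\rho_1\log M,\qquad\Delta''_s=\min\{2,CM^3\|E_s\|^2\}.
\]
In particular, $\E\Delta''_s$ and $\E\Delta_s^2$ are at most $CM^5\rho_1^2\le CM^{-15}\rho_1$. By locality, the pairs $(\Delta_s,\Delta''_s)$, $s=0,1,2$, are independent. The median $\Delta$ of $\Delta_0,\Delta_1,\Delta_2$ satisfies
\[
\Delta\le\sum_s\Delta_s'+\Bigl(\sum_{s<t}\Delta''_s\Delta''_t\Bigr)^{1/2},\qquad\Delta^4\le\sum_{s<t}\Delta_s^2\Delta_t^2 .
\]
Thus $\|\Delta\|_2\le C\rho_1\log M$ and $\|\Delta\|_4^2\le CM^{-15}\rho_1$.

In the pseudometric $M^{-1/2}\dist$, two of the vectors $\widehat q^s$ lie within $\Delta+\Xi$ of $\alpha^0$. The pair chosen in Step~4 contains one of them and has diameter at most $2(\Delta+\Xi)$. Hence $\delta_P^2:=\avg_j|u_{0,j}-1|^2=2(1-\avg_ju_{0,j})$ satisfies $\delta_P\le3(\Delta+\Xi)$. We conclude that
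\begin{equation}\label{eq:delta}
\|\delta_P\|_2\le C\rho_1\log M,\qquad\|\delta_P\|_4^2\le CM^{-4}\rho_1 .
\end{equation}
Since $u_{c,j}=u_{0,j}\ell_j(0,c)$, we have $|u_x-1|\le\sqrt M(\delta_P+\Xi)$. This gives $\|u_x-1\|_2\le M\rho$.

(ii) Before calibration, the new link is a phase of $\avg_ju_{0,j}\overline{u_{5N,j}}\,\ell_j(0,5N)$. By \eqref{eq:sgn} and \eqref{eq:prod},
\[
|\ell'-1|\le C\bigl(\delta_P^2+\delta_{P^+}^2+\Xi^2+|\avg_j\ell_j(0,5N)-1|\bigr).
\]
The old links are calibrated, so $|\E\ell-1|=\frac12\E|\ell-1|^2$. By \eqref{eq:prod} again, $|\E\ell_j(0,5N)-1|\le CN^2\eta^2$. Lemma~\ref{lem:dec} now gives
\[
\|\avg_j\ell_j(0,5N)-1\|_2\le CN^2\eta^2+CKNM^{-1/2}\eta\le CM^{-4}\rho_1 .
\]
With \eqref{eq:Xi} and \eqref{eq:delta}, we obtain $\|\ell'-1\|_2\le CM^{-4}\rho_1\le M^{-4}\rho/2$. Calibration preserves this bound.

(iii) Let $X$ be the average of $X_c$ over all $5N$ columns, and let $E=X-\E X$. Then $\|X\|\le4+\|E\|$ and $\|X\|\le9M$. As in (i), $\E\|E\|^2\le CM^2\rho_1^2$. Put $d=(\mathcal S(uw)-\mathcal Sw)_P$. Writing $u_{c,j}-1=(u_{0,j}-1)+u_{0,j}(\ell_j(0,c)-1)$, we get
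\[
|d|\le\|X\|^{1/2}\delta_P+3\sqrt M\,\Xi .
\]
The two bounds for $\|X\|$, together with \eqref{eq:Xi} and \eqref{eq:delta}, yield
\begin{align*}
\|d\|_2&\le2\|\delta_P\|_2+C(M\rho_1)^{1/2}\|\delta_P\|_4+3\sqrt M\|\Xi\|_2\le C\rho_1\log M,\\
\|d\|_4^2&\le CM\bigl(\|\delta_P\|_4^2+\|\Xi\|_4^2\bigr)\le C\rho_1 .
\end{align*}

Let $U=(\mathcal Sw)_P$ and $e=(|U|-3)_+$. Since $\E|U|^2\le4$, both $e$ and $e^2$ are at most $\bigl||U|^2-\E|U|^2\bigr|$. By \eqref{eq:S}, $v(\mathcal Sw)\le C\rho_1$, and so $\|e\|_2$ and $\|e\|_4^2$ are at most $C\rho_1$. By \eqref{eq:upd} and \eqref{eq:Pi}, $|w_P'-U|\le|d|+e$. Hence Lemma~\ref{lem:pert} applies to $\mathcal Sw$ and $w'$ with $s=C\rho_1\log M$. It gives
\[
v(w')\le CK^2N^{-1/2}\rho\log M\le\rho/2,\qquad\tau(w')\le\tau(w)+\rho .\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}[Size-independent stability]\label{thm:main}
Assume \eqref{eq:ass} and $\phi(B)\ne0$. For every $\varepsilon>0$ there is a constant $C_\varepsilon=C(\varepsilon,\phi,a,b,\fb)$ with the following property. For every $0<\sigma\le1$ and every finite set $\Omega\subset\mathbb Z^2$, there are an estimator $\widehat Z$, depending on finitely many of the data \eqref{eq:data}, and a single random phase $\alpha\in\mathbb T$ such that
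\[
\E|\alpha\widehat Z_\nu-Z_\nu|^2\le C_\varepsilon\sigma^{2-\varepsilon}\qquad\text{for all }\nu\in\Omega .
\]
In particular, $\sup_L\mathcal E(L,\sigma)\le C_\varepsilon\sigma^{2-\varepsilon}$.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon<1/A_1$. We may also assume that $\sigma$ is small, since otherwise $\widehat Z=0$ suffices. Let $N=\lceil\sigma^{-\varepsilon/4}\rceil$ and $M=N^4$. Then \eqref{eq:M} holds.

First apply Algorithm~\ref{alg:sq} exactly $k_1=\lceil2/\varepsilon\rceil$ times. The blocks then have sides $T=F\ge\max\{\sigma^{-2},M^3\}$. Let $t_k=\sup_x\|w_x-\widetilde w_x\|_4$ after $k$ mergers. By \eqref{eq:init}, \eqref{eq:true} and \eqref{eq:Pi}, $t_0\le CM^A\sigma$. In each merger,
\[
|w'-\mathcal S\widetilde w|\le|\mathcal S(w-\widetilde w)|+|\mathcal S((u-1)w)|+(|\mathcal S\widetilde w|-3)_+ .
\]
Lemma~\ref{lem:dec}, Proposition~\ref{prop:sq} and \eqref{eq:true} give $t_{k+1}\le Kt_k+M^{A+4}\sigma$. Since $K^{k_1}\le M^{3/100}$, it follows that $t_{k_1}\le M^{A+5}\sigma$.

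Put $\rho=M^{A+6}\sigma$, so that $\rho\le M^{-20}$ by \eqref{eq:M}. Lemma~\ref{lem:pert}, applied to $\widetilde w$ and $w$, shows that $v(w)\le\rho$ and $\tau(w)\le\rho$. Proposition~\ref{prop:sq} shows that $\|\ell-1\|_2\le M^{-4}\rho$.

Now apply Algorithm~\ref{alg:edge} repeatedly. After $k$ steps, the hypotheses of Proposition~\ref{prop:edge} hold with $2^{-k}\rho$ in place of $\rho$, because $\tau(w)$ never exceeds $3\rho\le M^{-2}$. So the iteration can be continued indefinitely. By \eqref{eq:err}, at every stage and every site,
\[
\|\alpha\widehat Z_\nu-Z_\nu\|_2\le M^{A+5}\sigma+M^2\sum_{k\ge0}2^{-k}\rho\le M^{A+9}\sigma\le C\sigma^{1-(A+9)\varepsilon}.
\]
After a translation, $\Omega$ eventually lies in one block, and then $\alpha$ is the same for all $\nu\in\Omega$. Since $A$ is absolute and $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}
The estimator involves finitely many atoms. So $f$ may be replaced by a standard Gaussian vector in any finite-dimensional subspace of $L^2(\mathbb R)$ containing them. Moreover, $\{\pi(z_\nu)\phi\}$ is a frame under \eqref{eq:ass}. Synthesis with the canonical dual frame recovers the part of the frame expansion of $f$ indexed by $\Omega$, up to one phase, with mean squared $L^2$-error at most $C_\varepsilon\sigma^{2-\varepsilon}\#\Omega$.
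\end{remark}

\begin{remark}
The results concern random signals and Gaussian noise, and make no claim about the worst case. By Remark~\ref{rem:opt}, Theorem~\ref{thm:main} is optimal up to the factor $\sigma^{-\varepsilon}$. We do not know whether this factor can be removed, or whether $A_0=1$ is possible in \eqref{eq:i2}. We have not optimized the running time: the initial estimate is defined through a conditional law, and the calibration constants are expectations determined by the model.
\end{remark}

\end{document}
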